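# Global convergence and sharp complexity of a hybrid conjugate gradient method under Wolfe, Goldstein and Armijo line searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

The IR hybrid conjugate gradient method of Abdullahi and Ahmad is known to satisfy $\liminf\|g_k\|=0$ when the level set is bounded, the gradient is Lipschitz continuous and the steps obey the strong Wolfe conditions. We prove that, whatever the step lengths, its directions satisfy $d_k^T(d_k-g_k)\le 8(g_k^Td_k)^2/\min_{j\le k}\|g_j\|^2$, and that the constant 8 is best possible. As a result, $\liminf\|g_k\|=0$ for every continuously differentiable function that is bounded below. This holds under the standard Wolfe rule, the Goldstein rule, or Armijo backtracking from trial steps that are not too short. If the gradient is Hölder continuous with exponent $\gamma\in(0,1]$ on the level set, $O(\varepsilon^{-1-1/\gamma})$ iterations give $\|g_k\|\le\varepsilon$, and this order is attained in two variables. If the iterates are bounded and the function has the Kurdyka–Łojasiewicz property, they converge to a stationary point. No restart or safeguard is added to the method.

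**Keywords:** Unconstrained optimization, hybrid conjugate gradient method, global convergence, iteration complexity, line search

## INTRODUCTION

We study the problem

$$\min\{f(x):x\in R^n\},\tag{1}$$

where $f$ has a continuous gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient (CG) method moves from a point $x_0$ according to

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{3}$$

The step length $\alpha_k>0$ is usually required to pass the Armijo test

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k.\tag{4}$$

With $0<\delta<\sigma<1$, the standard and the strong Wolfe searches add, respectively,

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{5}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{6}$$

Many choices of $\beta_k$ are reviewed by Hager and Zhang (2006). Those relevant here appear in Table 1, where $\|\cdot\|$ is the Euclidean norm, $y_{k-1}=g_k-g_{k-1}$ and $\theta_k$ is the angle between $g_k$ and $g_{k-1}$.

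**Table 1** The four components of the IR coefficient

| $\beta_k$ | Method | Reference |
|---|---|---|
| $\Vert g_k\Vert^2/(d_{k-1}^Ty_{k-1})$ | DY | Dai and Yuan (1999) |
| $(1-\cos\theta_k)\Vert g_k\Vert^2/(d_{k-1}^Ty_{k-1})$ | YWH | Shengwei et al. (2007) |
| $(1-\cos\theta_k)\Vert g_k\Vert^2/(d_{k-1}^T(d_{k-1}-g_k))$ | RAMI | Rivaie et al. (2016) |
| $\Vert g_k\Vert^2/(d_{k-1}^T(d_{k-1}-g_k))$ | New | Abdullahi and Ahmad (2017) |

Hybrid methods switch among such formulas (Dai and Yuan, 2001; Jian et al., 2015). The hybrid of Abdullahi and Ahmad (2017) is

$$\beta_k^{IR}=\frac{(1-\max\{0,\cos\theta_k\})\|g_k\|^2}{\max\{d_{k-1}^T(d_{k-1}-g_k),\ d_{k-1}^Ty_{k-1}\}}.\tag{7}$$

Their main theorem gives $\liminf\|g_k\|=0$ for a bounded level set, a Lipschitz gradient and strong Wolfe steps. Its proof follows Dai and Yuan (1999) and lets $\|d_k\|^2/(g_k^Td_k)^2$ grow linearly with $k$. For the number of iterations needed to reach $\|g_k\|\le\varepsilon$, that argument gives only $\exp(O(\varepsilon^{-2}))$.

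The closest earlier idea is the self-adjusting property of the DY method found by Dai (2001), which does not depend on the line search. It yields sufficient descent at most iterations, provided the directions are downhill and the gradient norms stay between two positive constants. Recently, Lucambio Pérez and Prudente (2026) treated Fletcher–Reeves (FR), DY and hybrid coefficients in vector optimization without bounded level sets. They retain Lipschitz continuity and Wolfe steps, and their conclusion is again of liminf type. Das Gupta et al. (2023) obtained rates for the FR and Polak–Ribière–Polyak methods on smooth strongly convex functions with exact line searches.

For Lipschitz gradients, the best dimension-free order available to a first-order method is $\varepsilon^{-2}$ (Carmon et al., 2020). CG methods reach this order when restarts or safeguards replace poor directions (Chan–Renous-Legoubin and Royer, 2022; Neumaier et al., 2024; Kimiaei and Babaie-Kafaki, 2026; Mohammad et al., 2026). Similarly, Li et al. (2022) dispense with Lipschitz continuity by truncating $\beta_k$ so that the angle between $d_k$ and $-g_k$ stays away from $90^\circ$.

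The IR directions satisfy no such angle condition. Under the standard Wolfe search they do not even satisfy a uniform sufficient descent condition (Example 1). We show that they nevertheless obey

$$\frac{-g_k^Td_k}{\|d_k\|}\ge\frac25\min_{j\le k}\|g_j\|\tag{8}$$

for arbitrary step lengths. This takes the place of the angle condition, and it gives the unmodified method the guarantees of Theorems 1 and 2. We know of no earlier bound of this kind for an unrestarted DY-type hybrid that violates the angle condition.

The analysis covers a whole family. Fix $\nu\in(0,1]$ and allow any coefficient with

$$0\le\beta_k\le\frac{\|g_k\|^2}{D_k},\qquad D_k=\max\{d_{k-1}^T(\nu d_{k-1}-g_k),\ d_{k-1}^Ty_{k-1}\}.\tag{9}$$

The IR coefficient satisfies Eq. (9) with $\nu=1$. For small $\nu$, the family also contains methods that reduce to linear CG on quadratics of condition number at most $1/\nu$.

Section 2 states the algorithm and proves Eq. (8). Section 3 contains the convergence theorems. Section 4 shows by examples in which respects they are sharp.

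## ALGORITHM AND ITS DESCENT PROPERTIES

**Algorithm 1**

1. Choose $x_0\in R^n$ and $\nu\in(0,1]$. Put $k=0$.
2. Stop if $g_k=0$.
3. If $k\ge1$, choose $\beta_k$ satisfying Eq. (9), for instance $\beta_k^{IR}$ with $\nu=1$. Form $d_k$ by Eq. (3).
4. Choose $\alpha_k>0$ and form $x_{k+1}$ by Eq. (2).
5. Increase $k$ by one and return to Step 2.

The results of this section use no property of $f$ or $\alpha_k$. They hold for any sequence of nonzero vectors $g_0,g_1,\dots$. We write

$$p_k=-g_k^Td_k,\qquad s_k=\frac{p_k}{\|d_k\|},\qquad m_k=\min_{0\le j\le k}\|g_j\|,$$

$$T_k=\frac1{s_k^2},\qquad q_k=\frac1{p_k},\qquad Z_k=\frac{\|g_k\|^2}{p_k},\qquad \lambda_k=\frac{\beta_kp_{k-1}}{p_k}.$$

**Lemma 1.** *In Algorithm 1, $p_k>0$ for all $k\ge0$. For $k\ge1$ we have $D_k>0$ and*

$$0\le\lambda_k\le1,\qquad \nu\lambda_kT_{k-1}\le(2Z_k-1)q_{k-1},\tag{10}$$

$$T_k=\lambda_k^2T_{k-1}+\frac{Z_k(2-Z_k)}{\|g_k\|^2},\qquad q_k=\frac{Z_k}{\|g_k\|^2}.\tag{11}$$

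**Proof.** We have $p_0=\|g_0\|^2>0$. Suppose $p_{k-1}>0$ and put $a=g_k^Td_{k-1}$. The two entries in $D_k$ are $\nu\|d_{k-1}\|^2-a$ and $a+p_{k-1}$. Their sum is positive, so $D_k>0$.

By Eq. (3), $p_k=\|g_k\|^2-\beta_ka$. By Eq. (9), $\beta_k$ times either entry is at most $\|g_k\|^2$. These two inequalities read

$$\beta_kp_{k-1}\le p_k,\qquad \nu\beta_k\|d_{k-1}\|^2\le2\|g_k\|^2-p_k.$$

If $\beta_k>0$, the first gives $p_k>0$. If $\beta_k=0$, then $p_k=\|g_k\|^2>0$. In both cases $0\le\lambda_k\le1$. Dividing the second inequality by $p_kp_{k-1}$ completes Eq. (10).

As in Dai and Yuan (1999), squaring $d_k+g_k=\beta_kd_{k-1}$ gives

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2p_k-\|g_k\|^2.$$

Division by $p_k^2$ yields Eq. (11). ∎

The recurrence (11) lets $T_k$ increase only when $Z_k<2$. The second inequality in Eq. (10) forbids this when $T_{k-1}$ is large compared with $q_{k-1}$. We therefore estimate $T_k$ and $q_k$ together.

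**Lemma 2.** *Let $c=(8/\nu-7/4)^{-1/2}$, so that $c=2/5$ when $\nu=1$. For every $k\ge0$,*

$$\frac{d_k^T(d_k-g_k)}{(g_k^Td_k)^2}=T_k+q_k\le\frac{8}{\nu m_k^2},\qquad s_k\ge c\,m_k.\tag{12}$$

*If Eq. (6) holds at every step, then also*

$$s_k\ge\sqrt{\nu/7}\,\min\{\|g_{k-1}\|,\|g_k\|\}\qquad(k\ge1).\tag{13}$$

**Proof.** Since $T_0=q_0=1/\|g_0\|^2$, Eq. (12) holds for $k=0$. Assume it for $k-1$, and abbreviate

$$m=m_k,\qquad K=\frac8{\nu m^2},\qquad Z=Z_k,\qquad X=\lambda_kT_{k-1}.$$

We must show $T_k+q_k\le K$ and $T_k\le K-7/(4m^2)$. Because $m\le m_{k-1}$, the same two inequalities hold with $k-1$ in place of $k$.

By Eq. (10), $Z\ge1/2$ and $X\le T_{k-1}$. Hence $q_{k-1}\le K-X$, and Eq. (10) gives $\nu X\le(2Z-1)(K-X)$. Solving for $X$ and using $0<2Z-1+\nu\le2Z$, we obtain

$$X\le K-\frac{\nu K}{2Z-1+\nu}\le K-\frac4{Zm^2}.\tag{14}$$

Since $\lambda_k^2T_{k-1}\le X$, Eq. (11) gives

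$$T_k\le X+\frac{Z(2-Z)}{\|g_k\|^2},\qquad T_k+q_k\le X+\frac{Z(3-Z)}{\|g_k\|^2}.\tag{15}$$

*Case I: $Z\ge3$.* Both left sides in Eq. (15) are at most $X\le T_{k-1}$, and both claims follow.

*Case II: $2\le Z<3$.* Again $T_k\le T_{k-1}$, which gives the second claim. From Eq. (14), Eq. (15) and $\|g_k\|\ge m$,

$$T_k+q_k\le K-\frac1{m^2}\Big(\frac4Z-Z(3-Z)\Big)=K-\frac{(Z-2)^2(Z+1)}{Zm^2}\le K.\tag{16}$$

*Case III: $Z<2$.* Eq. (16) remains valid. Using $4/Z\ge4-Z$, we also get

$$T_k\le K-\frac1{m^2}\Big(\frac4Z-Z(2-Z)\Big)\le K-\frac{(Z-\frac32)^2+\frac74}{m^2}\le K-\frac7{4m^2}.$$

This proves Eq. (12).

Finally, assume Eq. (6). Then $Z_0=1$, and for $k\ge1$,

$$Z_k=1+\lambda_k\,\frac{g_k^Td_{k-1}}{p_{k-1}}\le1+\sigma<2.$$

Thus $q_{k-1}\le2/\|g_{k-1}\|^2$, and Eq. (10) gives $X\le6/(\nu\|g_{k-1}\|^2)$. Since $Z(2-Z)\le1$, Eq. (15) yields

$$T_k\le\frac6{\nu\|g_{k-1}\|^2}+\frac1{\|g_k\|^2},$$

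which implies Eq. (13). ∎

**Remark 1.** Let $f$ be a strictly convex quadratic with Hessian $Q$ of condition number $\kappa\le1/\nu$. Take exact line searches and $\beta_k=\|g_k\|^2/D_k$. The directions of linear CG are $Q$-orthogonal projections of the negative gradients, so they satisfy $\|d_k\|^2\le\kappa\|g_k\|^2$. By induction, $D_k=\|g_{k-1}\|^2$ and Algorithm 1 coincides with linear CG. The family (9) is therefore compatible with finite termination.

## GLOBAL CONVERGENCE

From now on we suppose that Algorithm 1 does not stop, and we work under the following assumption.

**Assumption (1)**

I. The function $f$ is continuously differentiable on $R^n$ and bounded below.

II. There are constants $\delta,\sigma\in(0,1)$, $\rho\in(0,1]$ and $\tau\in(0,\infty]$ such that each $\alpha_k$ satisfies Eq. (4) and at least one of the following:

- (a) $g(x_k+td_k)^Td_k\ge\sigma g_k^Td_k$ for some $t\in(0,\alpha_k/\rho]$;
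- (b) $\alpha_k\ge\tau\min\{1,\ p_k/\|d_k\|^2\}$.

Part II only excludes steps that are too short, and the usual rules satisfy it:

- Standard and strong Wolfe steps satisfy (a), with $\rho=1$ and $\tau=\infty$.
- Goldstein steps obey Eq. (4) and $f(x_{k+1})\ge f(x_k)+\sigma\alpha_kg_k^Td_k$. They satisfy (a) by the mean value theorem, with the same $\rho$ and $\tau$.
- Consider Armijo backtracking by a factor $\rho<1$ from a trial step satisfying (b), such as a fixed one. If the first trial is accepted, (b) holds. Otherwise $\alpha_k/\rho$ was rejected, and the mean value theorem gives (a) with $\sigma=\delta$.

Put $M=\{x:f(x)\le f(x_0)\}$ and $\Delta=f(x_0)-\inf f$. For $\eta>0$ define

$$\ell(\eta)=\inf\{\|x-y\|:\ x,y\in M,\ \|g(x)-g(y)\|\ge\eta\},$$

$$\Psi(\eta)=\delta\min\big\{\rho c\eta\,\ell((1-\sigma)c\eta),\ \tau\nu\eta^2/8\big\},$$

with $\inf\emptyset=\infty$. Both functions are nondecreasing. They are positive when $g$ is uniformly continuous on $M$, in particular when $M$ is bounded.

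If $g$ is $L$-Lipschitz on $M$, then $\ell(\eta)\ge\eta/L$, so

$$\Psi(\eta)\ge A\eta^2,\qquad A=\delta\min\{\rho(1-\sigma)c^2/L,\ \tau\nu/8\}.\tag{17}$$

The next lemma inserts Lemma 2 into the classical step length argument of Zoutendijk (1970).

**Lemma 3.** *Under Assumption (1), for every $k$,*

$$f(x_k)-f(x_{k+1})\ge\delta c\,m_k\|x_{k+1}-x_k\|,\qquad f(x_k)-f(x_{k+1})\ge\Psi(m_k).\tag{18}$$

**Proof.** By Eq. (4), the decrease is at least $\delta\alpha_kp_k=\delta s_k\|x_{k+1}-x_k\|$. Lemma 2 gives the first inequality. In particular, all iterates lie in $M$.

*Case I: (a) holds.* Let $t_k$ be the smallest positive $t$ satisfying the inequality in (a), and put $z_k=x_k+t_kd_k$. The function $f$ decreases along the segment from $x_k$ to $z_k$, so $z_k\in M$. Moreover $(g(z_k)-g_k)^Td_k\ge(1-\sigma)p_k$. Hence

$$\|g(z_k)-g_k\|\ge(1-\sigma)s_k,\qquad\|z_k-x_k\|\le\|x_{k+1}-x_k\|/\rho.\tag{19}$$

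It follows that

$$f(x_k)-f(x_{k+1})\ge\delta\rho\,s_k\,\ell((1-\sigma)s_k).\tag{20}$$

Since $s_k\ge cm_k$, the right side is at least $\Psi(m_k)$.

*Case II: (b) holds.* By Eq. (12), both $p_k$ and $s_k^2$ are at least $\nu m_k^2/8$. Therefore

$$f(x_k)-f(x_{k+1})\ge\delta\tau\min\{p_k,s_k^2\}\ge\delta\tau\nu m_k^2/8\ge\Psi(m_k).\tag{21}$$

∎

Let $N(\varepsilon)$ denote the first index $k$ with $\|g_k\|\le\varepsilon$.

**Theorem 1.** *Let Assumption (1) hold and let $\{x_k\}$ be generated by Algorithm 1.*

*(i) With no further hypothesis, $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) If $g$ is uniformly continuous on $M$, then $N(\varepsilon)\le\Delta/\Psi(\varepsilon)$. If $\|g(x)-g(y)\|\le H\|x-y\|^\gamma$ on $M$ with $0<\gamma\le1$, then $N(\varepsilon)=O(\varepsilon^{-1-1/\gamma})$ as $\varepsilon\to0$. For Wolfe or Goldstein steps this bound is*

$$N(\varepsilon)\le\frac{\Delta H^{1/\gamma}}{\delta(1-\sigma)^{1/\gamma}(c\varepsilon)^{1+1/\gamma}}.\tag{22}$$

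*(iii) If $g$ is Lipschitz on $M$, then $\sum_km_k^2\le\Delta/A$ and $m_k=o(k^{-1/2})$.*

*(iv) If $g$ is uniformly continuous on $M$ and the steps satisfy the strong Wolfe conditions, then*

$$\lim_{k\to\infty}\min\{\|g_k\|,\|g_{k+1}\|\}=0.$$

**Proof.** (i) Suppose not. As no gradient vanishes, there is $m>0$ with $m_k\ge m$ for all $k$. By Eq. (18),

$$\sum_k\|x_{k+1}-x_k\|\le\frac{\Delta}{\delta cm},$$

so $x_k$ converges to some point $x^*$. By Eq. (21), condition (b) holds only finitely often. Hence Eq. (19) holds for all large $k$. Its second part gives $z_k\to x^*$, so $g(z_k)-g_k\to0$ by continuity of $g$. Its first part gives $\|g(z_k)-g_k\|\ge(1-\sigma)cm$, a contradiction.

(ii) For $k<N(\varepsilon)$ we have $m_k>\varepsilon$. Summing Eq. (18) gives $N(\varepsilon)\Psi(\varepsilon)\le\Delta$. In the Hölder case $\ell(\eta)\ge(\eta/H)^{1/\gamma}$, and $1+1/\gamma\ge2$. This gives the stated order, and the choice $\rho=1$, $\tau=\infty$ gives Eq. (22).

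(iii) Sum Eq. (18) and use Eq. (17). The sequence $m_k^2$ is summable and nonincreasing, so $km_k^2\to0$.

(iv) Eq. (20) holds at every step, and its left side tends to zero. Since $\ell$ is positive and nondecreasing, $s_k\to0$. Now apply Eq. (13). ∎

Part (i) contains the theorem of Abdullahi and Ahmad (2017). It removes the bounded level set and the Lipschitz condition, and it no longer needs strong Wolfe steps. Under their original hypotheses, part (iv) strengthens the conclusion, and Eq. (22) gives the IR method the bound

$$N(\varepsilon)\le\frac{25\,L\Delta}{4\,\delta(1-\sigma)\,\varepsilon^2}.$$

This is $25/4$ times what the same argument gives for steepest descent.

For the next theorem we recall a definition. The function $f$ has the Kurdyka–Łojasiewicz (KL) property at $\bar x$ if, for some $\eta>0$,

$$\varphi'(f(x)-f(\bar x))\,\|g(x)\|\ge1\tag{23}$$

for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. Here $\varphi$ is continuous and concave on $[0,\eta)$, vanishes at $0$, and has a positive continuous derivative on $(0,\eta)$. Real analytic functions and continuously differentiable semialgebraic functions have this property everywhere (see Kurdyka, 1998; Bolte et al., 2014).

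We use Lemma 6 of Bolte et al. (2014): if $f$ is constant on a compact set and has the KL property at each of its points, then one pair $\varphi,\eta$ serves on a whole neighborhood of that set. The finite length argument below is that of Absil et al. (2005) and Bolte et al. (2014), with Lemma 2 replacing their conditions on the steps.

**Theorem 2.** *Let Assumption (1) hold, let $\{x_k\}$ be generated by Algorithm 1, and put $e_k=f(x_k)-\inf f$.*

*(i) If $g$ is Lipschitz on $M$ and $\|g(x)\|^2\ge2\mu(f(x)-\inf f)$ on $M$ for some $\mu>0$, then $e_{k+1}\le(1-2\mu A)e_k$ for every $k$.*

*(ii) If $f$ is convex, $g$ is Lipschitz on $M$ and $M$ has finite diameter $R_0$, then $e_k\le R_0^2/(Ak)$ for $k\ge1$.*

*(iii) If $\{x_k\}$ is bounded and $f$ has the KL property at its accumulation points, then $\sum_k\|x_{k+1}-x_k\|<\infty$. The iterates converge to a stationary point, and $\lim_{k\to\infty}\|g_k\|=0$.*

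**Proof.** The sequence $e_k$ is strictly decreasing, and hence positive.

(i) For $j\le k$ we have $\|g_j\|^2\ge2\mu e_j\ge2\mu e_k$. Thus $m_k^2\ge2\mu e_k$, and Eq. (17) and Eq. (18) give the claim.

(ii) The compact set $M$ contains a minimizer, so convexity gives $e_j\le R_0\|g_j\|$. Hence $m_k\ge e_k/R_0$ and $e_k-e_{k+1}\ge Ae_k^2/R_0^2$. It follows that $1/e_{k+1}-1/e_k\ge A/R_0^2$, and we sum over $k$.

(iii) The set of accumulation points is compact, the iterates approach it, and $f$ equals $f_\infty=\lim f(x_k)$ on it. Put $E_k=f(x_k)-f_\infty>0$. By the uniform version of Eq. (23), there is $k_0$ such that $\varphi'(E_j)\|g_j\|\ge1$ for all $j\ge k_0$.

Theorem 1(i) gives $m_k\to0$. So for all large $k$ we have $m_k=\|g_j\|$ for some $j$ with $k_0\le j\le k$. Since $E_j\ge E_k$ and $\varphi'$ is nonincreasing,

$$\varphi'(E_k)m_k\ge\varphi'(E_j)\|g_j\|\ge1.$$

Concavity and Eq. (18) now give, for all large $k$,

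$$\varphi(E_k)-\varphi(E_{k+1})\ge\varphi'(E_k)(E_k-E_{k+1})\ge\delta c\,\|x_{k+1}-x_k\|.$$

Summation shows that the path has finite length. Its limit is stationary by Theorem 1(i) and the continuity of $g$. ∎

**Remark 2.** Exact minimization along $d_k$ lowers $f$ at least as much as a Wolfe step. The second inequality in Eq. (18) therefore holds for it with the Wolfe constants. So do Theorem 1(ii)–(iii) and Theorem 2(i)–(ii).

**Remark 3.** Suppose $g$ is $L$-Lipschitz on all of $R^n$. Then Eq. (4) holds whenever $\alpha_k\le2(1-\delta)p_k/(L\|d_k\|^2)$. Backtracking from $\tau p_k/\|d_k\|^2$ thus needs a bounded number of trials, and $O(\varepsilon^{-2})$ also bounds the total number of evaluations. The explicit step $\alpha_k=p_k/(L\|d_k\|^2)$, of the type used by Sun and Zhang (2001), lowers $f$ by at least $s_k^2/(2L)$. With this step the IR method has $N(\varepsilon)\le25L\Delta/(2\varepsilon^2)$ and uses no function values.

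## WORST-CASE EXAMPLES

This section gives exact constructions in $R^2$ rather than computer experiments. Numerical tests of the IR method can be found in Abdullahi and Ahmad (2017).

Fix a smooth function $\chi$ that equals 1 near the origin and vanishes outside the disc of radius $0.4$. Given nonzero vectors $g_k$ and the resulting directions $d_k$, put $x_0=0$ and $x_{k+1}=x_k+2^kd_k/\|d_k\|$. These points are at least 1 apart. For any numbers $f_k$, the smooth function

$$f(x)=\sum_k\chi(x-x_k)\big(f_k+g_k^T(x-x_k)\big)\tag{24}$$

has value $f_k$ and gradient $g_k$ at $x_k$. If $\{f_k\}$ and $\{g_k\}$ are bounded, so are $f$ and its first two derivatives. Eq. (4) holds for every $\delta<1$ when $f_k-f_{k+1}\ge2^ks_k$. Thus every finite list of nonzero vectors occurs as the gradients of an actual run.

**Example 1 (no uniform sufficient descent or angle condition).** Take $g_0=(1,0)^T$ and $g_1=(-t,t)^T$ with $t>0$. Then $g_1^Td_0=t$, so Eq. (5) holds. We find $\beta_1^{IR}=p_1=2t^2/(1+t)$ and $\|d_1\|\ge t$. Hence

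$$\frac{-g_1^Td_1}{\|g_1\|^2}=\frac1{1+t},\qquad\frac{-g_1^Td_1}{\|g_1\|\|d_1\|}\le\frac{\sqrt2}{1+t}.$$

Both ratios tend to zero as $t\to\infty$. The descent property that holds for every line search therefore cannot take the form $p_k\ge C\|g_k\|^2$ with a universal $C>0$. Nor can $m_k$ be replaced by $\|g_k\|$ in Eq. (12).

**Example 2 (the constants in Lemma 2).** Fix $\eta\in(0,1)$, put $z=1-\eta$, and let $g_0$ be a unit vector. Given a unit vector $g_{k-1}$, put $u=d_{k-1}/\|d_{k-1}\|$ and $s=s_{k-1}$. Write $g_{k-1}=-su+\sqrt{1-s^2}\,v$ with a unit vector $v\perp u$, and define

$$g_k=zs\,u-\sqrt{1-z^2s^2}\,v.$$

Then $\|g_k\|=1$, $g_k^Tg_{k-1}<0$ and $g_k^Td_{k-1}=zp_{k-1}$. In particular Eq. (5) holds. Take $\beta_k=1/D_k$, which equals $\beta_k^{IR}$ when $\nu=1$.

As long as $\nu T_{k-1}\le(3-2\eta)q_{k-1}$, we have $D_k=(2-\eta)p_{k-1}$. In that case

$$\lambda_k=1,\qquad q_k=Z_k=2-\eta,\qquad T_k=T_{k-1}+\eta(2-\eta).$$

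The condition holds for $k=1$, and $T_k$ grows linearly until it fails. Hence some index $k$ has

$$m_k=1,\qquad q_k=2-\eta,\qquad T_k>(3-2\eta)(2-\eta)/\nu.$$

For $\nu=1$ this gives $T_k+q_k>2(2-\eta)^2$, which tends to 8 as $\eta\to0$. So the constant 8 is best possible for the IR method, and $2/5$ in Eq. (8) cannot be raised beyond $1/\sqrt6\approx0.408$. For general $\nu$, the constant $c$ cannot be raised beyond $\sqrt{\nu/6}$.

**Example 3 (the order in Eq. (22)).** Let $r>1$ satisfy $r^4=r^2+1$, and let $\psi\in(0,\pi/2)$ satisfy $\cos\psi=r^{-2}$. Define

$$u_k=\big(\cos\tfrac\psi2,\ (-1)^k\sin\tfrac\psi2\big)^T,\qquad g_0=-ru_0,\qquad g_k=r^{-1}u_{k-1}-ru_k\quad(k\ge1).$$

Using $u_k^Tu_{k-1}=r^{-2}$ and $u_{k+2}=u_k$, we obtain for $k\ge1$

$$\|g_k\|=1,\qquad g_k^Tu_{k-1}=0,\qquad g_k^Tu_k=-1/r,\qquad g_k^Tg_{k-1}\le0.$$

By induction, $\beta_k^{IR}=r^{-2}$ and $d_k=ru_k$.

Put $x_0=0$ and $x_{k+1}=x_k+u_k$. The first coordinate of $x_k$ is $kb$, where $b=\cos(\psi/2)\in(0.8,1)$. Given $N\ge1$, choose a smooth nondecreasing function $B$ that equals $2t$ for $t\le N$ and is constant for $t\ge N+1$, with $0\le B'\le2$ and $|B''|\le4$. With $x^{(1)}$ denoting the first coordinate, let

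$$f(x)=-B(x^{(1)})+\sum_{k=0}^N\chi(x-x_k)\big(g_k+(2,0)^T\big)^T(x-x_k).$$

Then $f(x_k)=-2kb$ and $g(x_k)=g_k$ for $k\le N$. Each step lowers $f$ by $2b>r\ge\alpha_kp_k$, and $g_{k+1}^Td_k=0$. The steps therefore satisfy the strong Wolfe conditions for all $\delta$ and $\sigma$. There is an absolute constant $C$ such that

$$f(x_0)-\inf f\le CN,\qquad\|g(x)-g(y)\|\le C\min\{1,\|x-y\|\}\le C\|x-y\|^\gamma.$$

Now let $H,\Delta>0$ be given, let $\varepsilon$ be small, and put

$$h=(2C\varepsilon/H)^{1/\gamma},\qquad N=\big\lfloor\Delta H^{1/\gamma}(2C\varepsilon)^{-1-1/\gamma}\big\rfloor.$$

Replace $f$ by $2\varepsilon hf(x/h)$ and $x_k$ by $hx_k$. This leaves $\beta_k^{IR}$ and the Wolfe conditions unchanged. The new function has initial gap at most $\Delta$, and its gradient has Hölder constant at most $H$. Its gradient norms at the first $N+1$ iterates are at least $2\varepsilon$. Thus $N(\varepsilon)>N$, and Eq. (22) has the exact order in $\Delta$, $H$ and $\varepsilon$ for the IR method with strong Wolfe steps.

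**Example 4 (the lower limit in Theorem 1).** Let $\|g_k\|=4^{-k}$ for even $k$ and $\|g_k\|=1$ for odd $k$. For $k\ge1$, choose $g_k$ orthogonal to $d_{k-1}$, with the sign that makes $g_k^Tg_{k-1}\le0$. By induction, $p_k=\|g_k\|^2\le\|d_k\|^2$ and

$$\beta_k^{IR}=\frac{\|g_k\|^2}{\|d_{k-1}\|^2},\qquad\|d_k\|^2=\|g_k\|^2+\frac{\|g_k\|^4}{\|d_{k-1}\|^2}.$$

For even $k$ this gives $s_k\le4^{-k}$ and $\|d_k\|\le\sqrt2\cdot4^{-k}$. For odd $k$ it gives $s_k\le\|d_{k-1}\|\le6\cdot4^{-k}$.

With $f_k=12\cdot2^{-k}$, the function in Eq. (24) is smooth and bounded, and its gradient is Lipschitz. All steps satisfy the strong Wolfe conditions, yet $\|g_k\|=1$ for every odd $k$. So $\liminf$ cannot be replaced by $\lim$ in Theorem 1(i), and both terms of the minimum in Theorem 1(iv) are needed. The example also shows that the angle condition fails under strong Wolfe steps. Its level set is unbounded.

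## CONCLUSION

The two denominators of the IR coefficient together keep the slope along $d_k$ above a fixed fraction of the smallest gradient norm seen so far, for any step lengths. Under the step rules of Assumption (1), this gives $\liminf\|g_k\|=0$ for all continuously differentiable functions that are bounded below. It also gives an iteration bound of exact order for Hölder gradients, and convergence of bounded iterates under the KL property. The upper bounds hold for every coefficient in the family (9). We have not determined the best constant in Eq. (8), which lies between $2/5$ and $1/\sqrt6$. Nor have we decided whether $\|g_k\|\to0$ on bounded level sets when the KL property is absent.

## REFERENCES

Abdullahi, I., Ahmad, R. 2017. Global convergence analysis of a new hybrid conjugate gradient method for unconstrained optimization problems. *Malaysian Journal of Fundamental and Applied Sciences, 13*.

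Absil, P.-A., Mahony, R., Andrews, B. 2005. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization, 16*, 531-547.

Bolte, J., Sabach, S., Teboulle, M. 2014. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming, 146*, 459-494.

Carmon, Y., Duchi, J. C., Hinder, O., Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming, 184*, 71-120.

Chan–Renous-Legoubin, R., Royer, C. W. 2022. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO Journal on Computational Optimization, 10*, 100044.

Dai, Y. H. 2001. New properties of a nonlinear conjugate gradient method. *Numerische Mathematik, 89*, 83-98.

Dai, Y. H., Yuan, Y. 1999. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM Journal on Optimization, 10*, 177-182.

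Dai, Y. H., Yuan, Y. 2001. An efficient hybrid conjugate gradient method for unconstrained optimization. *Annals of Operations Research, 103*, 33-47.

Das Gupta, S., Freund, R. M., Sun, X. A., Taylor, A. 2023. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

Hager, W. W., Zhang, H. 2006. A survey of nonlinear conjugate gradient methods. *Pacific Journal of Optimization, 2*, 35-58.

Jian, J., Han, L., Jiang, X. 2015. A hybrid conjugate gradient method with descent property for unconstrained optimization. *Applied Mathematical Modelling, 39*, 1281-1290.

Kimiaei, M., Babaie-Kafaki, S. 2026. Safeguarded learning-assisted nonlinear conjugate gradient methods. arXiv:2611.25707.

Kurdyka, K. 1998. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier, 48*, 769-783.

Li, B., Ni, T., Zhang, Z. 2022. A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930.

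Lucambio Pérez, L. R., Prudente, L. F. 2026. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617.

Mohammad, H., Muhammad, M. S., Mohammed, K., Choi, H. 2026. A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration. arXiv:2612.02940.

Neumaier, A., Kimiaei, M., Azmi, B. 2024. Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. *Numerical Algorithms, 97*.

Rivaie, M., Abashar, A., Mamat, M., Mohd, I. 2016. The convergence properties of a new type of conjugate gradient methods. As cited in Abdullahi and Ahmad (2017).

Shengwei, Y., Wei, Z., Huang, H. 2007. A note about WYL's conjugate gradient method and its applications. *Applied Mathematics and Computation, 191*, 381-388.

Sun, J., Zhang, J. 2001. Global convergence of conjugate gradient methods without line search. *Annals of Operations Research, 103*, 161-173.

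Zoutendijk, G. 1970. Nonlinear programming, computational methods. In *Integer and Nonlinear Programming*, North-Holland, 37-86.
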